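# The Price of Mimicking Central Updates: Tight Rates for Drift Correction under Client Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients drop out of federated learning (FL), the server can replay their stale updates. Alternatively, it can correct the fresh updates of the active clients by remembered deviations, as the MimiC algorithm does. This paper determines how fast the second approach can be on smooth nonconvex losses of unrestricted heterogeneity. Let $\tau$ bound the absence of a client, and let $B\ge\tau$ be the time in which joint participation mixes the clients. We construct losses on which every correction method leaves a squared gradient norm of $\Omega(\sqrt{\tau B}/T)$ after $T$ iterations. This holds with exact gradients and with arbitrary real learning rates chosen in full knowledge of the losses. Bounded absence alone allows $B=T$, so the best possible rate is then $T^{-1/2}$, while stale updates give $T^{-1}$. We also show that MimiC can converge to a non-stationary point under its published learning rates. Changing only these rates repairs it, and it then matches the lower bound for every fixed number of clients.

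**Index Terms.** Federated learning, client dropout, lower bound, drift correction, convergence analysis.

## 1 Introduction

In cross-device FL [2], the server has little control over which clients respond. If the local datasets differ, the average of the received updates is biased towards the clients that respond most often. MIFA [3] and FedSUM [4] remove this bias by reusing the latest update of each absent client.

Sun, Mao and Zhang [1] argued that an old update ages faster than its deviation from the central update. Their algorithm, MimiC, therefore stores deviations and adds them to fresh updates. They state that it converges whenever absences are bounded, with no assumption on data heterogeneity. The statement is asymptotic. It leaves open what rate is possible, and whether deviations are as useful to remember as updates.

A deviation can be measured only between clients that are active together. Two time scales thus matter: how long a client can be away ($\tau$), and how long clients can stay apart ($B$). We show that the iteration complexity is governed by their geometric mean. Write $L$ for the smoothness constant and $\Delta$ for the initial optimality gap. The contributions are the following.

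- We give two scalar quadratic losses on which MimiC fails under every learning rate sequence covered by [1, Corollary 1].
- We prove the lower bound $\Omega(L\Delta\sqrt{\tau B}/T)$ for all methods that combine fresh updates with remembered deviations. One instance defeats all choices of coefficients at once. Stale updates solve the same instance at the rate $O(L\Delta\tau/T)$.
- We propose a learning rate proportional to the number of clients making their first appearance in the current epoch. With it, MimiC attains the lower bound for every fixed number of clients. It does so uniformly in the number of clients when the participation load is bounded.
- We show that this rule reproduces the gradient noise variance of full participation, epoch by epoch, on every dropout pattern with bounded absences.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the negative results. Section 5 presents the learning rates, Section 6 analyzes them, and Section 7 concludes. Full proofs are in the appendices.

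## 2 Related Works

We discuss two lines of research: methods for unavailable clients, and lower bounds.

**Methods for unavailable clients.** Among methods with stale updates, FedSUM [4] needs only smoothness and bounded variance. For $N$ clients with variance $\sigma^2$, its guarantee implies the rate
$$O\Big(\frac{\tau(L\Delta+F_0)}{T}+\sqrt{\frac{\tau L\Delta\sigma^2}{NT}}\Big),\qquad F_0=\frac1N\sum_i\|\nabla f_i(w_0)\|^2. \tag{1}$$
Other methods reweight fresh updates [5], [6] or mix stale models [8], and assume bounded heterogeneity. Giving all clients equal weight within a window is the regularized participation of Wang and Ji [5]. Our rule has the same aim but uses one scalar per iteration. TAMUNA [7] keeps zero-sum corrections similar to those of MimiC, and is analyzed for strongly convex losses under uniform sampling.

Our upper bound adapts the restarted virtual iterates used for correlated noise in [15], and the gap argument for averaging systems in [16]. One step of Lemma 4 is in the spirit of a theorem on products of projections [17].

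**Lower bounds.** The bound in [9] limits first-order FL methods through the least available client. Such bounds also apply to stale updates, so they cannot separate the two approaches. The bounds for permutation-based SGD in [10] concern constant step sizes. Drori and Shamir [11] allow adaptive step sizes in SGD, but their instance depends on the step size rule and uses gradient noise. To our knowledge, no earlier bound captures the time between joint participations for arbitrary learning rates.

We borrow the chain structure of Carmon et al. [12] and the division of a hard function between two parties from [13]. The second-order effect behind our barrier is known as the implicit regularization of finite steps [14]. The new ingredient is a chain link that resists steps of every length and sign.

## 3 System Model and Problem Setup

A server and clients $\mathcal N=\{1,\dots,N\}$, $N\ge2$, minimize $f=\frac1N\sum_if_i$, where $f(w_0)-\inf f\le\Delta$. In iteration $t=0,\dots,T-1$, each client in the active set $\mathcal S_t$ returns an update $\hat g_i(w_t)$. As in [1, Section 5], $\mathcal S_0=\mathcal N$. The pattern $(\mathcal S_t)$ is independent of the gradient noise. The letters $c$ and $C$ without indices denote positive absolute constants.

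**Assumption 1** (Client availability). Each client is active at least once in any $\tau$ consecutive iterations.

**Assumption 2** ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Stochastic gradients). Given the past, the updates $\hat g_i(w_t)$, $i\in\mathcal S_t$, are independent, with means $\nabla f_i(w_t)$ and variances at most $\sigma^2$.

This is the setting of [1, Theorem 2] with one local step. MimiC starts from $c_0^i=0$ and computes
$$v_t=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\big(\hat g_i(w_t)+c_t^i\big),\qquad w_{t+1}=w_t-\eta_tv_t,\qquad c_{t+1}^i=v_t-\hat g_i(w_t)\quad(i\in\mathcal S_t). \tag{2}$$
Inactive clients keep their corrections. Nothing changes if $\mathcal S_t$ is empty.

**Definition 1** (Correction method). A correction method is any rule whose iterates satisfy
$$w_{t+1}-w_t\in\operatorname{span}\Big(\{\hat g_i(w_t):i\in\mathcal S_t\}\cup\{\hat g_i(w_s)-\hat g_j(w_s):s\le t,\ i,j\in\mathcal S_s\}\Big).$$
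The coefficients may depend on anything, including the losses and the future pattern.

For $i\in\mathcal S_t$, (2) makes $c^i_{t+1}$ the average of $c_t^j+\hat g_j(w_t)-\hat g_i(w_t)$ over $j\in\mathcal S_t$. By induction, MimiC is a correction method for all real $\eta_t$. So is one-step FedAvg with arbitrary aggregation weights. Stale updates, momentum and stale model averaging fall outside the class.

Let $P_t$ be the orthogonal projection of $\mathbb R^N$ that averages the coordinates in $\mathcal S_t$ and fixes the others. Put $Q_t=I-P_t$.

**Definition 2** (Mixing time and load). Let $\tau\le B\le T$. A *$(\tau,B)$-pattern* satisfies Assumption 1 and
$$\|P_{t+B-1}\cdots P_t\,y\|\le\|y\|/2$$
for all zero-sum $y$ and all $0\le t\le T-B$. Its *load* $\Lambda_0$ is the least number $\ge1$ such that, in any $\tau$ consecutive iterations, the active sets with two or more members have total size at most $\Lambda_0N$. We put $\Lambda=\min\{\Lambda_0,5N^3\}\le\tau$.

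**Remark 1.** Since $\mathcal S_0=\mathcal N$, the value $B=T$ is always valid, so Definition 2 adds no assumption. For two clients, $B$ bounds the time between joint participations.

More generally, suppose that the pairs of clients that meet within any $B_0$ consecutive iterations form a connected graph. Then $3N^3B_0$ iterations suffice for mixing, by the argument of [16]. Indeed, the sorted entries of a zero-sum $y$ have a gap of at least $\|y\|N^{-3/2}$. The first active set that straddles this gap lowers the squared norm by at least $\|y\|^2/(2N^3)$.

## 4 Theoretical Limits of Correction Methods with Arbitrary Client Dropouts

We begin with the learning rates of [1], which include $\eta_t\propto|\mathcal S_t|/(t+\beta)$.

**Proposition 1.** Let $f_1(w)=\frac12w^2-w$, $f_2(w)=\frac32w^2-w$, $w_0=0$ and $\sigma=0$. After $\mathcal S_0=\{1,2\}$, repeat the active sets $\{1\},\{1\},\{2\}$. Suppose that $\eta_t/|\mathcal S_t|$ is positive and decreasing, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then MimiC satisfies $f'(w_t)\to1/5$.

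*Proof.* The two gradients agree at $w_0$, and a lone client never changes its correction. Hence all corrections are zero. For $t\ge1$ we have $w_{t+1}=w_t-\eta_t(h_tw_t-1)$, where $h_t$ cycles through $1,1,3$. The sums $r_t=\sum_{1\le s<t}(1-3h_s/5)$ lie in $[0,4/5]$. The sequence $u_t=w_t-3/5-\eta_tr_t$ obeys
$$u_{t+1}=(1-\eta_th_t)u_t-\eta_t^2h_tr_t+(\eta_t-\eta_{t+1})r_{t+1}.$$
The last two terms are absolutely summable, $\eta_t\to0$, and $\sum\eta_th_t=\infty$. Thus $u_t\to0$, and $f'(w_t)=2w_t-1\to1/5$. ∎

**Remark 2.** This contradicts [1, Corollary 1]. The proof there needs a fixed $\nu>0$ with $\eta_t|\mathcal S_{t+1}|/(\eta_{t+1}|\mathcal S_t|)>1+\nu$ for all $t$. That forces geometric decay, which excludes $\sum\eta_t=\infty$.

To bound what any learning rates can do, we first build a barrier in the plane. Write $s_+=\max\{s,0\}$ and $\bar s=\max\{s,1\}$. For $p=(a,b)$ define
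$$z=(1-a)_++(1-b)_+,\qquad \Phi(p)=\bar a\,\bar b\,e^{-z},\qquad H(p)=\int_b^a\bar s\,ds,\qquad \omega(p)=(1-\|p\|^2)_+^2.$$
With $q(s)=\int_0^s\min\{r_+,1\}\,dr$, define
$$V(p)=8\big(\sqrt{1+(a-b)^2}-1\big)-a-b,\qquad W(p)=1+\|p\|,\qquad U=V-q(V-W).$$
The function $U$ will act as the global loss and $H$ as the heterogeneity. The function $\Phi$ measures progress.

**Lemma 1.** The function $U$ has a Lipschitz gradient and $U(0)=0$. Moreover:

1. $\|\nabla U\|\ge1$ and $|\partial_aU|,|\partial_bU|\le9$ everywhere. In particular, $|U(p)|\le13\|p\|$.
2. If $\|p\|\ge1$, then $|\partial_aU|/\bar a+|\partial_bU|/\bar b\le45(1+z)/\max\{\bar a,\bar b\}$.
3. If $D\ge13$ and $U(p)<3-D$, then $\Phi(p)>(D-11)^2/4$.

The proof is in Appendix A. The next lemma bounds the progress along an entire line.

**Lemma 2.** Let $\kappa\in[0,1]$, $\varepsilon\in\{0,\frac1{100}\}$ and $F=(1-\kappa\omega)(H-\varepsilon U)$. For all $p\in\mathbb R^2$ and $s\in\mathbb R$,
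$$\Phi\big(p+s\nabla F(p)\big)\le\max\{30,\ \Phi(p)+1000\varepsilon\}.$$

*Proof Sketch.* For $a,b\ge1$ we have $\nabla H=(a,-b)$ and $\Phi=ab$. A step along $\nabla H$ multiplies $ab$ by $1-s^2$. The term $\varepsilon U$ tilts the line by $O(1/\max\{a,b\})$, and the relative gain is quadratic in the tilt. Appendix B treats the whole plane.

Lowering $U$ by $D$ therefore takes order $D^2$ steps. A chain of such barriers gives the lower bound. For a partition $\mathcal N=\mathcal N_1\cup\mathcal N_2$ into nonempty groups, call an iteration *joint* if $\mathcal S_t$ meets both groups.

**Theorem 1.** Fix such a partition, numbers $L,\Delta>0$, and integers $1\le J\le m$. There are $L$-smooth losses on $\mathbb R^{4J+2}$, with $w_0=0$, $f(0)-\min f\le\Delta$ and $F_0\le CL\Delta$, that have the following property. Take any pattern with at most $J$ joint iterations and at most $m$ iterations that meet $\mathcal N_2$. For every correction method with exact gradients, every linear combination $w$ of its iterates satisfies
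$$\|\nabla f(w)\|^2\ge c\,\frac{\min\{|\mathcal N_1|,|\mathcal N_2|\}}{N}\cdot\frac{L\Delta}{\sqrt{Jm}}.$$

*Proof Sketch.* We chain $2J+1$ barriers of depth about $\sqrt{m/J}$. Each is hidden until its predecessor has been crossed, so earlier deviations say nothing about it. Crossing it takes a joint iteration or more than $m/J$ iterations that meet $\mathcal N_2$. The details are in Appendix C.

**Remark 3** (Separation from stale updates). Corollary 1 below applies this with $J\approx T/B$ and $m\approx T/\tau$, which gives $\Omega(L\Delta\sqrt{\tau B}/T)$. By (1), FedSUM is faster on the same instance by a factor of order $\sqrt{B/\tau}$. Under Assumptions 1–3 alone, correction methods need $\Omega(\tau L^2\Delta^2\epsilon^{-4})$ iterations to reach a small gradient norm $\epsilon$, even without noise. This bound does not improve with $N$, so they have no linear speedup in the worst case.

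## 5 Proposed Learning Rates: Counting First Appearances

Proposition 1 shows that the corrections do not compensate for unequal participation frequencies. We assign this task to the learning rate.

Assume $T>\tau$, and let $R=\lfloor(T-1)/\tau\rfloor$ and $t_k=k\tau+1$. For $k<R$, *epoch* $k$ consists of the iterations $t_k\le t<t_{k+1}$.

> **Algorithm 1: MimiC with first-appearance learning rates**
>
> 1. Run iteration $0$ of (2) with $\eta_0=0$.
> 2. At the start of each epoch, unmark all clients.
> 3. In iteration $t$, let $n_t$ be the number of unmarked clients in $\mathcal S_t$, and mark them.
> 4. Apply (2) to all of $\mathcal S_t$ with $\eta_t=\eta\,n_t/N$.

The aggregation and the corrections are unchanged. To see the effect of the rule, put $x_k=w_{t_k}$ and let $t(i)$ be the first iteration of epoch $k$ in which client $i$ is active. Then
$$x_{k+1}=x_k-\frac\eta N\sum_iv_{t(i)}=x_k-\frac\eta N\sum_i\Big(\hat g_i(w_{t(i)})+c^i_{t(i)+1}-c^i_{t(i)}\Big). \tag{3}$$
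The second equality holds because $c^i_{t(i)}=c^i_{t_k}$, and because (2) preserves $\sum_ic_t^i=0$. Each client thus contributes exactly one gradient per epoch. The corrections enter only through their changes, which can be small even when the corrections are inaccurate.

## 6 Convergence of MimiC

Let $C_t$, $d(w)$ and $\Xi_t$ be the matrices with rows $c_t^i$, $\nabla f_i(w)-\nabla f(w)$ and $\xi_t^i=\hat g_i(w_t)-\nabla f_i(w_t)$. We set $\xi_t^i=0$ for inactive clients. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\max}$ is the largest row norm. By (2), $C_t=\bar C_t+\hat C_t$, where both parts start at zero and
$$\bar C_{t+1}=P_t\bar C_t-Q_td(w_t),\qquad \hat C_{t+1}=P_t\hat C_t-Q_t\Xi_t.$$
The rows of each part sum to zero. Let $\hat v_t$ be the average of the rows of $\hat C_t+\Xi_t$ over $\mathcal S_t$. It equals $\hat c^i_{t+1}+\xi_t^i$ for each $i\in\mathcal S_t$. Now (3) reads
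$$x_{k+1}=x_k-\eta\big(\nabla f(x_k)+\delta_k+\nu_k\big),\qquad \nu_k=\frac1N\sum_i\hat v_{t(i)}, \tag{4}$$
$$\delta_k=\frac1N\sum_i\Big(\nabla f_i(w_{t(i)})-\nabla f_i(x_k)+\bar c^i_{t(i)+1}-\bar c^i_{t(i)}\Big). \tag{5}$$

We first bound the noise $\nu_k$. It is not a martingale difference, because the corrections store past noise.

**Lemma 3.** We have $\mathbb E\|\hat v_t\|^2\le2\sigma^2$. For all deterministic reals $a_0,\dots,a_{R-1}$,
$$\mathbb E\Big\|\sum_ka_k\nu_k\Big\|^2\le\frac{\sigma^2}N\sum_ka_k^2.$$
The latter is an equality if every update has variance exactly $\sigma^2$.

*Proof Sketch.* A backward recursion gives the weight of each noise sample. The squared weights telescope to a value that does not depend on the pattern. See Appendix D.

The next lemma controls how much the corrections move within one epoch.

**Lemma 4.** Number the iterations of an epoch $0,\dots,\tau-1$. Let $E_{t+1}=P_tE_t-Q_tX_t$, where $\|X_0\|_{\max}+\sum_{t=1}^{\tau-1}\|X_t-X_{t-1}\|_{\max}\le r$. Then
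$$\|E_\tau\|^2+\frac12\sum_{t<\tau}\|E_{t+1}-E_t\|^2\le\|E_0\|^2+2\Lambda Nr^2.$$

The proof is in Appendix E. For a random sequence $u_k$ write $[u]=(\frac1R\sum_{k<R}\mathbb E\|u_k\|^2)^{1/2}$. Put
$$G=[\nabla f(x)],\qquad \chi=\lceil B/\tau\rceil,\qquad \gamma=\eta L\sqrt{\Lambda\chi}.$$

**Lemma 5.** If $\gamma\le10^{-3}$, then
$$[\delta]\le53\gamma G+94\big(4\Lambda L^2\eta^2\sigma^2+2\gamma L\eta\sigma^2/N\big)^{1/2}.$$

*Proof Sketch.* Correction errors accumulate for about $\chi$ epochs. By Lemma 4, the squared changes over all these epochs sum to roughly one squared error. The average change therefore grows only like $\sqrt\chi$. See Appendix F.

**Theorem 2.** Under Assumptions 1–3, run Algorithm 1 on a $(\tau,B)$-pattern with $0<\eta\le10^{-3}/(L\sqrt{\Lambda\chi})$. Then
$$\frac1R\sum_{k<R}\mathbb E\|\nabla f(x_k)\|^2\le C\Big(\frac\Delta{\eta R}+\frac{L\eta\sigma^2}N+\Lambda L^2\eta^2\sigma^2\Big).$$
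For a suitable $\eta$, the right-hand side is
$$O\bigg(\sqrt\Lambda\,\frac{L\Delta\sqrt{\tau B}}T+\sqrt{\frac{\tau L\Delta\sigma^2}{NT}}+\Big(\frac{\sqrt\Lambda\,\tau L\Delta\sigma}T\Big)^{2/3}\bigg). \tag{6}$$

*Proof Sketch.* We apply the descent inequality to iterates from which recent noise has been removed, and then use Lemmas 3 and 5. See Appendix G.

The middle term of (6) is the noise term of (1), and involves neither $B$ nor $\Lambda$. The first term matches Theorem 1, as the following corollaries show. Both are proved in Appendix H.

**Corollary 1.** Let $\sigma=0$, $2\le\tau\le B\le T$ and $\tau<T$. For fixed $N\ge2$, the least worst-case value of $\min_t\|\nabla f(w_t)\|^2$ that a correction method can guarantee over all $(\tau,B)$-patterns is
$$\Theta\big(L\Delta\sqrt{\tau B}/T\big),$$
and Algorithm 1 attains it. On patterns of load at most $2$, the same holds with constants independent of $N$.

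The effect also occurs without adversarial patterns.

**Corollary 2.** Fix $N\ge2$ and let $\sigma=0$. For $t\ge1$, let clients be active independently with probability $p$, and let $T\ge p^{-2}$. On some instance, every correction method has $\min_t\|\nabla f(w_t)\|^2=\Omega(L\Delta p^{-3/2}/T)$ with probability at least $1/2$. On every instance, and for any $\zeta\in(0,1)$, a suitably tuned Algorithm 1 achieves $O(L\Delta p^{-3/2}\log(NT/\zeta)/T)$ with probability at least $1-\zeta$.

## 7 Conclusions

We determined the worst-case speed of drift correction under client dropouts. Its cost is the geometric mean of the absence time and the mixing time. MimiC attains this cost once its learning rate counts first appearances, and no correction method can close the remaining gap to stale updates.

Three questions remain open. Our results concern gradients taken at the global model and do not cover several local steps. The hard instance has unbounded heterogeneity, which [1, Theorem 2] and [4] permit, and bounded heterogeneity may allow better rates. Finally, the two bounds differ by $\sqrt\Lambda$ when both $N$ and the load are large.

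## References

[1] Y. Sun, Y. Mao, J. Zhang, "MimiC: Combating client dropouts in federated learning by mimicking central updates," arXiv:2306.12212.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] X. Gu, K. Huang, J. Zhang, L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[4] R. You, S. Pu, "FedSUM family: Efficient federated learning methods under arbitrary client participation," arXiv:2512.18275.

[5] S. Wang, M. Ji, "A unified analysis of federated learning with arbitrary client participation," NeurIPS, 2022.

[6] S. Wang, M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401.

[7] L. Condat, I. Agarský, G. Malinovsky, P. Richtárik, "TAMUNA: Doubly accelerated distributed optimization under partial participation," arXiv:2302.09832.

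[8] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763.

[9] A. Rodio, G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171.

[10] J. Cha, J. Lee, C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," ICML, 2023.

[11] Y. Drori, O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," ICML, 2020.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[13] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[14] S. Smith, B. Dherin, D. Barrett, S. De, "On the origin of implicit regularization in stochastic gradient descent," ICLR, 2021.

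[15] A. Koloskova, N. Doikov, S. Stich, M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," ICML, 2024.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, J. Tsitsiklis, "On distributed averaging algorithms and quantization effects," IEEE Trans. Autom. Control, 2009.

[17] B. Kirchheim, E. Kopecká, S. Müller, "Do projections stay close together?" J. Math. Anal. Appl., 2009.

## Appendix A: Proof of Lemma 1

Let $\mu=q'(V-W)\in[0,1]$, so that $\nabla U=(1-\mu)\nabla V+\mu\nabla W$. The partial derivatives of $V$ and $W$ are at most $9$ in absolute value. Hence $V\le13\|p\|$, and $U=V$ on the disc $\|p\|\le1/12$. Outside this disc, $\mu$, $\nabla V$ and $\nabla W$ are bounded and Lipschitz. This gives the smoothness, $U(0)=0$, and the upper bounds in part 1.

If $\mu=0$, then $\langle\nabla U,(1,1)\rangle=-2$. If $\mu>0$, then $V>W$, and convexity of $V$ gives $\langle\nabla V,p\rangle\ge V>\|p\|=\langle\nabla W,p\rangle$. In both cases $\|\nabla U\|\ge1$.

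For part 2, assume $a\ge b$ by symmetry. If $\mu=1$, then $|\partial_bU|=|b|/\|p\|\le|b|/\bar a$. If $\mu<1$, then $V<W+1$, so $8|a-b|<10+2|a|+2|b|$. This implies $\bar a\le2(1+|b|)$. In both cases,
$$|\partial_bU|\le18(1+|b|)/\bar a\le36\,\bar b\,(1+z)/\bar a.$$
Together with $|\partial_aU|\le9$, this proves part 2.

For part 3, $q(s)\le s_+$ gives $U\ge\min\{V,W\}$. Since $W>0$, we get $V<3-D$, and so $a+b>8|a-b|+D-11$. Thus $\min\{a,b\}>(D-11)/2\ge1$ and $\Phi=ab>(D-11)^2/4$. ∎

## Appendix B: Proof of Lemma 2

We have $\ln\Phi=\lambda(a)+\lambda(b)$, where $\lambda(s)=\ln s$ for $s\ge1$ and $\lambda(s)=s-1$ otherwise. The function $\lambda$ is concave, with $\lambda'(s)=1/\bar s$.

**A bound along a line.** Let $p'=(a',b')$ lie on the line through $p$ with direction $(\alpha\bar a,-\beta\bar b)$, where $\alpha,\beta>0$. Put $\rho=\min\{\alpha/\beta,\beta/\alpha\}$ and $\vartheta=1-\rho$. We claim that
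$$\ln\Phi(p')\le\ln\Phi(p)+\vartheta z-\ln\rho-\vartheta. \tag{7}$$
After exchanging the coordinates if necessary, $a'=a+s\bar a$ and $b'\le b-\rho s\bar b$ for some $s\ge0$. Concavity gives $\lambda(b')-\lambda(b)\le-\rho s$. Write $s=s_1+s_2$ with $s_1=\min\{s,(1-a)_+\}$. Then $\lambda(a')-\lambda(a)=s_1+\ln(1+s_2)$. The total change is at most $\vartheta s_1+\ln(1+s_2)-\rho s_2$. Using $s_1\le z$ and maximizing over $s_2$ proves (7).

**Case $\|p\|\ge1$.** Here $\nabla F=(\alpha\bar a,-\beta\bar b)$ with $\alpha=1-\varepsilon\partial_aU/\bar a$ and $\beta=1+\varepsilon\partial_bU/\bar b$. If $\varepsilon=0$, then (7) gives $\Phi(p')\le\Phi(p)$. If $\varepsilon=1/100$, then $\alpha,\beta\ge0.91$, and Lemma 1 yields
$$\vartheta\le\frac{|\alpha-\beta|}{0.91}\le\min\Big\{\frac12,\ \frac{1+z}{\max\{\bar a,\bar b\}}\Big\}.$$
For $\vartheta\le1/2$ we have $-\ln\rho-\vartheta\le\vartheta^2$. So $\ln\Phi$ increases by at most $u=\vartheta z+\vartheta^2\le z/2+1/4$. Whenever $z>0$, one of $\bar a,\bar b$ equals $1$. Hence $u\,\bar a\bar b\le2(1+z)^2$, and
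$$\Phi(p')-\Phi(p)\le ue^u\,\bar a\bar b\,e^{-z}\le2(1+z)^2e^{1/4-z/2}\le32e^{-5/4}<10.$$

**Case $\|p\|<1$.** Here $H=a-b$ and $\ln\Phi=-z$. Let $r=\|p\|^2$ and $M(r)=1-\kappa(1-r)^2$. If $M(r)=0$, then $p=0$ and $\nabla F=0$, and there is nothing to prove. Otherwise put $\psi=M'(r)/M(r)$. As $M$ is nonnegative, nondecreasing and concave on $[0,1]$, we have $\psi\ge0$ and $\psi r\le1$. Moreover,
$$\nabla F/M=\big(1+2\psi a(a-b),\ -1-2\psi b(b-a)\big)-\varepsilon(\nabla U+2\psi Up).$$
Both $2a(a-b)$ and $2b(b-a)$ lie in $[-r/2,3r]$. Each coordinate of $\nabla U+2\psi Up$ is at most $9+26$ in absolute value. So $\nabla F/M=(\alpha,-\beta)$ with $\alpha,\beta\in[0.15,4.35]$. Now (7) gives $\Phi(p')\le1/\rho\le29$. ∎

## Appendix C: Proof of Theorem 1

**Construction.** Let $n=2J+1$ and $D=11+2\sqrt{30+10m/J}$. Define the gate
$$\Gamma(p)=q\big(U(p)+D-1\big)-q\big(U(p)+D-2\big).$$
It is nondecreasing in $U$. It equals $0$ where $U\le1-D$ and $1$ where $U\ge3-D$, and its gradient vanishes on both sets. For $w=(p_1,\dots,p_n)\in(\mathbb R^2)^n$ put
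$$g(w)=\sum_{j=1}^nq\big(U(p_j)+D\big)+\sum_{j=1}^{n-1}\Gamma(p_j)\big(13-(\omega U)(p_{j+1})\big),$$
$$h(w)=\sum_{j=1}^nH(p_j)-\sum_{j=1}^{n-1}\Gamma(p_j)\,(\omega H)(p_{j+1}).$$
Give each client of $\mathcal N_1$ the loss $\frac N{|\mathcal N_1|}100h$, and each client of $\mathcal N_2$ the loss $\frac N{|\mathcal N_2|}(g-100h)$. Then $f=g$.

The functions $\Gamma$, $\omega U$ and $\omega H$ are bounded, with bounded Lipschitz gradients, uniformly in $D$. The functions $q(U+D)$ and $H$ also have uniformly Lipschitz gradients. Each block occurs in at most three summands of $g$ or $h$. So all losses are $L_0$-smooth with $L_0=CN/\min\{|\mathcal N_1|,|\mathcal N_2|\}$.

Since $|\omega U|\le13$, we have $g\ge0$, with equality when $U(p_j)\le-D$ for all $j$. Also,
$$g(0)\le n(D+13)\le111\sqrt{Jm}.$$

**The gradient is large when $p_n=0$.** Let $j$ be the first index with $U(p_j)>1-D$. It exists because $U(p_n)=0$. The preceding gate, if there is one, is zero, and $q'(U(p_j)+D)=1$. The gate $\Gamma(p_j)$ contributes a nonnegative multiple of $\nabla U(p_j)$. Thus $\|\nabla_{p_j}g\|\ge\|\nabla U(p_j)\|\ge1$.

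**Blocks are revealed one at a time.** Suppose that $U(p_j)\ge3-D$. Put $\kappa=\Gamma(p_{j-1})$, or $\kappa=0$ if $j=1$. Then
$$\nabla_{p_j}h=\nabla\big((1-\kappa\omega)H\big)(p_j),\qquad \nabla_{p_j}g=\nabla\big((1-\kappa\omega)U\big)(p_j). \tag{8}$$
Both vanish if $\kappa=1$ and $p_j=0$.

Call block $j$ *crossed* at time $t$ if $U(p_j)<3-D$ at one of $w_0,\dots,w_t$. Let $j(t)$ be the first block not crossed, and let *phase $j$* consist of the iterations with $j(t)=j$.

We claim that blocks beyond $j(t)$ vanish in $w_0,\dots,w_t$ and in all client gradients at these points. This holds at $t=0$ by (8). If it holds at $t$, then these blocks vanish in $w_{t+1}$ by Definition 1. Hence $j(t+1)\le j(t)+1$, and (8) gives the claim at $t+1$. In particular, phase $j$ starts with $p_j=0$, and gradients from earlier phases vanish in block $j$.

**Counting phases.** Consider a completed phase $j$ with no joint iteration. Clients of one group have the same loss, so only joint iterations produce nonzero deviations. All available deviations therefore vanish in block $j$. Each step of the phase thus changes $p_j$ by a multiple of block $j$ of the active group's gradient.

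By (8), Lemma 2 applies, with $\varepsilon=0$ for $\mathcal N_1$ and $\varepsilon=1/100$ for $\mathcal N_2$. If $r$ iterations of the phase meet $\mathcal N_2$, it ends with $\Phi(p_j)\le30+10r$. By Lemma 1, crossing requires $\Phi(p_j)>30+10m/J$. Thus $r>m/J$.

There are fewer than $J$ such phases, and at most $J$ phases contain a joint iteration. Hence $j(t)\le2J$ throughout. So $p_n=0$ in all iterates and in their linear combinations.

**Scaling.** Replace each $f_i(w)$ by $\frac{L_0\epsilon^2}Lf_i\big(\frac{Lw}{L_0\epsilon}\big)$, where $\epsilon^2=L\Delta/(111L_0\sqrt{Jm})$. Definition 1 is invariant under this change. The new losses are $L$-smooth, the gap is at most $\Delta$, and $\|\nabla f\|\ge\epsilon$ whenever $p_n=0$. At the origin only the first block has a nonzero gradient. Hence $F_0=O(L_0\epsilon^2)=O(L\Delta)$. ∎

## Appendix D: Proof of Lemma 3

For deterministic $u\in\mathbb R^N$ we have $u^\top\hat C_{t+1}=(P_tu)^\top\hat C_t-(Q_tu)^\top\Xi_t$. The two terms are uncorrelated, and $\|P_tu\|^2+\|Q_tu\|^2=\|u\|^2$. Induction gives $\mathbb E\|u^\top\hat C_t\|^2\le\sigma^2\|u\|^2$. Taking $u$ uniform on $\mathcal S_t$ and adding the fresh noise shows that $\mathbb E\|\hat v_t\|^2\le2\sigma^2$.

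For $t$ in epoch $k$, let $\beta_t\in\mathbb R^N$ have entry $a_k/N$ at the clients with $t(i)=t$, and zeros elsewhere. Let $\beta_0=0$. Define $u_{t_R}=0$ and $u_t=P_t(u_{t+1}+\beta_t)$. Since $\hat C_{t+1}+\Xi_t=P_t(\hat C_t+\Xi_t)$,
$$\beta_t^\top(\hat C_{t+1}+\Xi_t)=u_t^\top\hat C_t-u_{t+1}^\top\hat C_{t+1}+(u_t-u_{t+1})^\top\Xi_t.$$
Summing over $0\le t<t_R$ gives $\sum_ka_k\nu_k=\sum_t(u_t-u_{t+1})^\top\Xi_t$. Each $u_t-u_{t+1}$ is deterministic and supported on $\mathcal S_t$. The second moment is therefore at most $\sigma^2\sum_t\|u_t-u_{t+1}\|^2$, with equality if all variances equal $\sigma^2$.

As $P_t$ is an orthogonal projection, $\|u_t\|^2=\langle u_t,u_{t+1}+\beta_t\rangle$. Hence
$$\|u_t-u_{t+1}\|^2=\|u_{t+1}\|^2-\|u_t\|^2+2\langle u_t,\beta_t\rangle.$$
Let $A_k=\sum_{l\ge k}a_l$. Averaging preserves sums, so the entries of $u_{t_k}$ sum to $A_k$. Client $i$ is inactive in epoch $k$ before $t(i)$, so $u^i_{t(i)}=u^i_{t_k}$. The terms $\langle u_t,\beta_t\rangle$ of epoch $k$ thus sum to $a_kA_k/N$. Finally, $\mathcal S_0=\mathcal N$ gives $\|u_0\|^2=A_0^2/N$. Therefore
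$$\sum_t\|u_t-u_{t+1}\|^2=\frac1N\Big(2\sum_ka_kA_k-A_0^2\Big)=\frac1N\sum_ka_k^2.\qquad∎$$

## Appendix E: Proof of Lemma 4

Let $\mathcal D=\sum_t\|E_{t+1}-E_t\|^2$ and $\Sigma=\sum_t\langle E_{t+1}-E_t,X_t\rangle$. Since $E_{t+1}+X_t=P_t(E_t+X_t)$, the Pythagorean theorem gives
$$\|E_{t+1}+X_t\|^2+\|E_{t+1}-E_t\|^2=\|E_t+X_t\|^2.$$
Expanding and summing yields $\|E_\tau\|^2+\mathcal D=\|E_0\|^2-2\Sigma$. It remains to prove $2|\Sigma|\le\mathcal D/2+2\Lambda Nr^2$ for each of the two values in the definition of $\Lambda$.

**The value $\Lambda_0$.** Row $i$ changes only if $i\in\mathcal S_t$ and $|\mathcal S_t|\ge2$. There are at most $\Lambda_0N$ such pairs $(i,t)$. Cauchy–Schwarz gives
$$2|\Sigma|\le2r\sqrt{\Lambda_0N\mathcal D}\le\mathcal D/2+2\Lambda_0Nr^2.$$

**The value $5N^3$.** Set $X_{-1}=0$ and $X_\tau=X_{\tau-1}$. Project the rows of $E_t+X_t$ onto a fixed unit vector. In each iteration, the resulting numbers are averaged over $\mathcal S_t$ and then perturbed. The largest perturbations of the iterations sum to at most $r$. Two numbers that are averaged together differ by at most $2\sqrt{\mathcal D}$.

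Sort the initial numbers and cut them into clusters at all gaps larger than $2\sqrt{\mathcal D}+2r$. By induction on $t$, no active set meets two clusters, and each cluster stays within the accumulated perturbation of its initial range. Each number thus remains in an interval of length at most $(N-1)(2\sqrt{\mathcal D}+2r)+2r$. The unit vector was arbitrary, so
$$\|E_\tau-E_t\|_{\max}\le2N\sqrt{\mathcal D}+3Nr.$$
Summation by parts gives $\Sigma=\sum_t\langle E_\tau-E_t,X_t-X_{t-1}\rangle$. Hence
$$2|\Sigma|\le4N^2r\sqrt{\mathcal D}+6N^2r^2\le\mathcal D/2+10N^4r^2.\qquad∎$$

## Appendix F: Proof of Lemma 5

All second moments below are finite, because the gradients grow at most linearly.

**Removing recent noise.** For $\theta\in(0,1]$ let $y_0=0$, $y_{k+1}=(1-\theta)y_k+\eta\nu_k$ and $\tilde x_k=x_k+y_k$. By (4) and Lemma 3,
$$\tilde x_{k+1}=\tilde x_k-\eta\big(\nabla f(x_k)+\delta_k\big)-\theta y_k,\qquad [y]^2\le\frac{\eta^2\sigma^2}{N\theta}. \tag{9}$$
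In this appendix we take $\theta=\min\{1,\sqrt{\Lambda/\chi}\}$. Put $Z=L\sqrt\Lambda\,([y]+\eta\sigma)$. Since $1/\theta\le1+\sqrt{\chi/\Lambda}$,
$$Z^2\le4\Lambda L^2\eta^2\sigma^2+2\gamma L\eta\sigma^2/N. \tag{10}$$

**One epoch.** With sums over the iterations of epoch $k$, define
$$\ell_k=\sum_t\|w_{t+1}-w_t\|,\qquad \mathcal D_k=\sum_t\|\bar C_{t+1}-\bar C_t\|^2,\qquad e_k=\bar C_{t_k}+d(\tilde x_k).$$
The rows of $e_k$ sum to zero. Also $e_0=0$, because $\mathcal S_0=\mathcal N$ and $\eta_0=0$.

Apply Lemma 4 to $E_t=\bar C_t+d(\tilde x_k)$ and $X_t=d(w_t)-d(\tilde x_k)$. The rows of $d$ are $2L$-Lipschitz, so $r_k=2L(\|y_k\|+\ell_k)$ is admissible. To obtain $e_{k+1}$ at the end of the epoch, we add $d(\tilde x_{k+1})-d(\tilde x_k)$. Centering the rows is an orthogonal projection, so this increment has norm at most $\phi_k=\sqrt NL\|\tilde x_{k+1}-\tilde x_k\|$.

**One mixing period.** Group the epochs into consecutive periods of $\chi$ epochs, the last possibly shorter. For period $s$, let $m_s$ be the norm of its first $e_k$. With sums over its epochs, let
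$$I_s=\sum_k\phi_k+\Big(2\Lambda N\sum_kr_k^2\Big)^{1/2}.$$
For an epoch boundary $k$ of this period, let $M_k=(\|e_k\|^2+\frac12\sum_l\mathcal D_l)^{1/2}$, where $l$ runs over the earlier epochs of the period. Lemma 4 gives $M_{k+1}\le(M_k^2+2\Lambda Nr_k^2)^{1/2}+\phi_k$. By induction, $M_k\le m_s+I_s$ up to and including the end of the period.

Now regard $d(w_t)$ and $d(\tilde x_k)$ as given inputs of a linear recursion. The error at the end of a full period is a sum of two parts. The first is the initial error multiplied by at least $B$ consecutive projections, and has norm at most $m_s/2$. The second is the solution started from zero, and has norm at most $I_s$ by the preceding argument.

Thus $m_{s+1}\le m_s/2+I_s$ and $m_0=0$. This gives $\sum m_s^2\le4\sum I_s^2$, and so $\sum(m_s+I_s)^2\le9\sum I_s^2$. With $I^2=\frac1{RN}\mathbb E\sum_sI_s^2$, we obtain
$$\big[\sqrt{\mathcal D/N}\big]\le\sqrt{18}\,I\le5I,\qquad \big[e/\sqrt N\big]\le3\sqrt\chi\,I. \tag{11}$$

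**Three inequalities.** Put $A=L\sqrt\Lambda\,[\ell]$. Cauchy–Schwarz within each period and (9) give
$$I\le L\sqrt\chi\big(\eta G+\eta[\delta]+\theta[y]\big)+3L\sqrt\Lambda\big([y]+[\ell]\big)\le\gamma G+\gamma[\delta]+4Z+3A. \tag{12}$$
By (5), $\|\delta_k\|\le L\ell_k+\sqrt{\mathcal D_k/N}$. Hence
$$[\delta]\le A+5I. \tag{13}$$
Finally, $\ell_k=\frac\eta N\sum_i\|v_{t(i)}\|$, and
$$v_{t(i)}=\nabla f(\tilde x_k)+\big(\nabla f_i(w_{t(i)})-\nabla f_i(\tilde x_k)\big)+e_k^i+\big(\bar c^i_{t(i)+1}-\bar c^i_{t(i)}\big)+\hat v_{t(i)}.$$
Lemma 3 and (11) yield $[\ell]\le\eta\big(G+2L[y]+L[\ell]+8\sqrt\chi I+\sqrt2\sigma\big)$. As $\eta L\le\gamma\le10^{-3}$,
$$A\le2\gamma G+16\gamma I+3Z. \tag{14}$$

Substituting (13) and (14) into (12) gives $I\le9\gamma G+69\gamma I+16Z$. Hence $I\le10\gamma G+18Z$, and then $A\le3\gamma G+4Z$. By (13), $[\delta]\le53\gamma G+94Z$, and (10) completes the proof. ∎

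## Appendix G: Proof of Theorem 2

Use (9) again, now with $\theta=\eta L$. The sequence $\tilde x_k$ takes steps of size $\eta\le1/L$ against the vector $\nabla f(x_k)+\delta_k+Ly_k$. This vector differs from $\nabla f(\tilde x_k)$ by at most $\|\delta_k\|+2L\|y_k\|$. Smoothness therefore gives
$$f(\tilde x_{k+1})\le f(\tilde x_k)-\frac\eta2\|\nabla f(\tilde x_k)\|^2+\frac\eta2\big(\|\delta_k\|+2L\|y_k\|\big)^2.$$
Sum over $k$, take expectations, and use $G\le[\nabla f(\tilde x)]+L[y]$. This yields
$$G\le\sqrt{\frac{2\Delta}{\eta R}}+[\delta]+3\sqrt{\frac{L\eta\sigma^2}N}.$$
Insert Lemma 5 and move $53\gamma G\le0.053\,G$ to the left. Squaring proves the first bound. For (6), choose
$$\eta=\min\bigg\{\frac{10^{-3}}{L\sqrt{\Lambda\chi}},\ \sqrt{\frac{N\Delta}{L\sigma^2R}},\ \Big(\frac\Delta{\Lambda L^2\sigma^2R}\Big)^{1/3}\bigg\},$$
and use $R\ge T/(2\tau)$ and $\chi\le2B/\tau$. Every step remains valid if $\Lambda$ is replaced by an upper bound. ∎

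## Appendix H: Proofs of Corollaries 1 and 2

In both lower bounds, split the clients as evenly as possible. Each group then has at least $N/3$ members.

**Corollary 1.** The upper bound is (6), with $\Lambda\le5N^3$ or $\Lambda\le2$. For the lower bound, let $\mathcal S_t=\mathcal N$ when $B$ divides $t$. In the other iterations, let $\mathcal S_t$ be

- $\mathcal N_2$ if $t\equiv0\pmod\tau$,
- $\mathcal N_1$ if $t\equiv1\pmod\tau$,
- one fixed client of $\mathcal N_1$ otherwise.

This is a $(\tau,B)$-pattern of load at most $2$. Apply Theorem 1 with $J=\lceil T/B\rceil$ and $m=2\lceil T/\tau\rceil$. ∎

**Corollary 2.** After $t=0$, the expected number of joint iterations is at most $N^2p^2T$. The expected number that meet $\mathcal N_2$ is at most $NpT$. By Markov's inequality and $p^2T\ge1$, Theorem 1 applies with $J=\lceil5N^2p^2T\rceil$ and $m=\lceil5N^2pT\rceil$, with probability at least $1/2$.

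For the upper bound, let $u=\ln(N^2T/\zeta)$. By a union bound, the following holds with probability at least $1-\zeta$. Every client is active in each window of $\tau=\lceil u/p\rceil$ iterations, and every pair meets in each window of $B_0=\lceil u/p^2\rceil$ iterations. If $\tau<T$, Remark 1 allows $B=\min\{T,3N^3B_0\}$, and (6) gives the claim. If $\tau\ge T$, the claim follows from $\|\nabla f(w_0)\|^2\le2L\Delta$. ∎
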